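# How Fine Must the Time Grid Be for q-Learning in Continuous Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

The erratum to Jia and Zhou (2023) shows that a martingale condition identifies the optimal value function and q-function when actions are drawn on an arbitrary time grid and held in between. We determine what the grid costs when only finitely many episodes are available. Consider a drift-controlled diffusion of any dimension and a finite class $\mathcal C$ of candidates that contains the optimal pair. From $n$ off-policy episodes on a grid of mesh $\Delta$, explicit test processes yield a policy with regret $O(\sqrt{\log|\mathcal C|/n}+e^{-c/\Delta})$. The second term cannot be removed. On every fixed grid and for every $n$, there is a problem with two candidates on which every learner has regret of order at least $e^{-C/\Delta}$. Hence $\Theta(\log(1/\varepsilon))$ grid points are necessary and sufficient for accuracy $\varepsilon$. The obstruction disappears when the grid is random: redrawing the action once per episode, at a random time, gives regret $O(\sqrt{\log|\mathcal C|\log n/n})$.

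**Keywords:** continuous-time reinforcement learning, q-function, martingale, discrete sampling, sample complexity

## 1 Introduction

Jia and Zhou (2023) characterize the optimal value function $J^*$ and q-function $q^*$ of a controlled diffusion as the normalized pair $(J,q)$ for which

$$M_t=J(t,X_t)+\int_0^t\big[r(s,X_s,a_s)-q(s,X_s,a_s)\big]\mathrm ds \tag{1}$$

is a martingale. Their erratum replaces continuum sampling by actions that are drawn on a time grid and held, and proves that the characterization is unaffected by the mesh. A learner, however, has finitely many episodes. It can only check approximately that $\mathbb E\int\xi\,\mathrm dM=0$ for a limited supply of test processes $\xi$. This paper asks which test processes suffice, and whether the grid is still irrelevant.

### 1.1 Statistical Issue with Held Actions

At a grid point, the law of the action given the state is known. Inside a cell it is not, because the state has responded to the action through unknown dynamics. An unknown feature of the state may record the action and then imitate a causal effect that the action does not have. Holding an action therefore confounds a randomized experiment.

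We find the size of this effect. Suppose the learner knows a finite class $\mathcal C$ that contains $(J^*,q^*)$.

1. On a fixed grid of mesh $\Delta$, regret $C\big(\sqrt{\log|\mathcal C|/n}+e^{-c/\Delta}\big)$ is attainable in every dimension (Theorem 3).
2. With one redraw per episode at a random time, regret $C\sqrt{\log|\mathcal C|\log n/n}$ is attainable (Theorem 4).
3. On a fixed grid, no learner can guarantee regret below $ce^{-C/\Delta}$, however large $n$ is. This holds even if $|\mathcal C|=2$ and the actions are chosen adaptively (Theorem 6).

The closest earlier work is Mou (2026). For uniformly elliptic drift-controlled diffusions and convex classes, he obtains oracle inequalities without Bellman completeness, with a discretization term of order $\Delta^{1/2}$. Jia et al. (2025) bound the bias of discretized martingale conditions by $O(\Delta)$. Yao et al. (2026) analyze off-policy policy iteration with linear features, and Blanchet et al. (2026) prove regret bounds for Euler models that are uniform in the step size. These learning guarantees concern states observed on the grid. We keep the protocol of the erratum, in which the state is observed continuously, and so isolate the cost of holding the action. To our knowledge, neither the exponential upper bound nor any positive lower bound on that cost was known.

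In discrete time, Chen and Jiang (2019) ask whether realizability and coverage suffice for learning. Xie and Jiang (2021) give a pairwise tournament that works under stronger coverage, while Foster et al. (2022) and Z. Jia et al. (2024) prove lower bounds by hiding a labelling of the states. We use both devices. Our upper bound starts from the energy estimate for backward SDEs (El Karoui et al., 1997), which is the counterpart of Mou's coercivity estimate. Its new ingredient is a set of path-dependent tests that remove the confounding. Our lower bound also uses a drift that is invisible in the observer's filtration, an idea familiar from Kyle (1985).

### 1.2 Discretely Sampled Processes and Candidates

We take the horizon $[0,1]$, no discounting, and a temperature $\gamma\in[0,1]$. The action space $\mathcal A$ is a standard Borel space with a probability measure $\mathrm da$, and policies are densities with respect to it. The state follows

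$$\mathrm dX_t=\big[b_0(t,X_t)+\sigma(t,X_t)\theta(t,X_t,a_t)\big]\mathrm dt+\sigma(t,X_t)\mathrm dW_t,\qquad|\theta|\le K. \tag{2}$$

The coefficients are Borel and unknown, and $\sigma$ may be degenerate. We write $\mathcal L^a$ for $\partial_t$ plus the generator under the action $a$. The running and terminal rewards are $r$ and $h$.

We use the weak formulation. A weak solution $(X,W^0)$ of (2) with $\theta=0$ is given on $(\Omega,\{\mathcal F^0_t\},\mathbb P^0)$. The space is enlarged by independent uniform variables that generate the actions. An action process induces the measure with density $\mathcal E(\int\theta(t,X_t,a_t)\mathrm dW^0_t)$, where $\mathcal E$ is the stochastic exponential. The exploratory law $\mathbb P^\pi$ of a feedback policy $\pi$ is obtained by averaging $\theta$ under $\pi$.

Given a grid $\mathscr G=\{0=t_0<\dots<t_m=1\}$, put $\Delta_k=t_{k+1}-t_k$ and $\Delta=\max_k\Delta_k$. In an *episode on* $\mathscr G$, an action is drawn at each $t_k$ from a known behavior policy $\pi^b(\cdot|t_k,X_{t_k})$ and held until $t_{k+1}$. The learner observes the paths of the state, action and reward.

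A *candidate* is a pair $(J,q)$ with $J\in C^{1,2}$, $J(1,\cdot)=h$, and $q$ Borel and normalized as follows. If $\gamma>0$, then $\pi_q:=e^{q/\gamma}$ is a policy. If $\gamma=0$, then $q\le0$, and $q$ comes with a policy $\pi_q$ concentrated on $\{q=0\}$.

**Assumption 1** *There are constants $B,\kappa\ge1$ such that $|r|\le B$ along state paths, and every candidate considered has the following properties.*

*(i) Along state paths and for all $a$, the quantities $|q|$, $|\mathcal L^aJ|$ and $|\sigma^\top\partial_xJ|$ are at most $B$, and $t\mapsto q(t,X_t,a)$ has one-sided limits.*

*(ii) $\pi_q(a|t,x)\le\kappa\,\pi^b(a|t',x')$ for all arguments.*

*Moreover, one such candidate $(J^*,q^*)$ satisfies $\mathcal L^aJ^*+r=q^*$ along state paths for all $a$, and $J^*(0,X_0)$ is integrable.*

For finitely many actions, (ii) holds whenever $\pi^b$ gives each action probability at least $1/\kappa$. The last identity is the exploratory HJB equation. By Itô's lemma, the entropy-regularized value of a policy $\pi$ falls short of the optimal value $\mathbb EJ^*(0,X_0)$ by

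$$\operatorname{Reg}(\pi)=\mathbb E^\pi\int_0^1\int_{\mathcal A}\big[\gamma\log\pi(a|t,X_t)-q^*(t,X_t,a)\big]\pi(a|t,X_t)\,\mathrm da\,\mathrm dt. \tag{3}$$

The inner integral is nonnegative.

## 2 Finite-Sample Martingale Characterizations with Discretely Sampled Processes

In this section, $c$ and $C$ denote positive constants that depend only on $(B,K,\kappa)$. Fix a grid $\{t_k\}$ and let $\nu_k(\mathrm da)=\pi^b(a|t_k,X_{t_k})\mathrm da$. Let $a_k\sim\nu_k$ for $0\le k<m$, and $a_{-1}\sim\nu_0$, be generated from independent uniform variables. Put $\mathcal H_k=\mathcal F^0_{t_k}\vee\sigma(a_{-1},\dots,a_{k-1})$. We treat two designs together.

- *Design I.* The base action $a^\circ$ equals $a_k$ on the $k$-th cell. Its law is $\mathbb P^\circ$, and $\mathbb P^k=\mathbb P^\circ$ for all $k$.
- *Design II.* The base action $a^\circ$ equals $a_{-1}$ throughout, and its law is $\mathbb P^\circ$. Under $\mathbb P^k$, the action is $a_{-1}$ before $t_k$ and $a_k$ afterwards.

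In both designs, $\mathbb P^k=\mathbb P^\circ$ on $\mathcal H_k$. Let $\Lambda_k(a)$ be a jointly measurable version of $\mathcal E(\int_{t_k}^{\cdot}\theta(t,X_t,a)\mathrm dW_t^0)$ at time $t_{k+1}$, and set

$$w_k=\frac{\int\Lambda_k(a)\nu_k(\mathrm da)}{\Lambda_k(a_k)},\qquad w_k'=\frac{\Lambda_k(a^\circ_{t_k})}{\Lambda_k(a_k)}.$$

Thus $w'_k$ is the density of $\mathbb P^\circ$ with respect to $\mathbb P^k$ up to the end of the cell. The first lemma shows that the unknown weight $w_k$ measures the confounding.

**Lemma 1** *(i) If $H(a)$ is $(\mathcal H_k\vee\mathcal F^0_{t_{k+1}})\otimes\mathcal B(\mathcal A)$-measurable and $w_kH(a_k)$ is $\mathbb P^k$-integrable, then*

$$\mathbb E^k\int H(a)\nu_k(\mathrm da)=\mathbb E^k[w_kH(a_k)].$$

*(ii) For $v\in\{w_k,w'_k\}$ and $\eta\in(0,1/2]$, we have $\mathbb E^k[v|\mathcal H_k]=1$ and*

$$\mathbb E^k[(v-1)^2|\mathcal H_k]\le C\Delta_k,\qquad\mathbb E^k(|v-1|-\eta)_+^2\le C_\eta e^{-c_\eta/\Delta_k}.$$

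**Proof** (i) Under the reference measure, $a_k$ has conditional law $\nu_k$ given $\mathcal H_k\vee\mathcal F_1^0$. The density of $\mathbb P^k$ is $Z\Lambda_k(a_k)$ with $Z$ measurable for $\mathcal H_k$. So both sides equal the reference expectation of $Z\int\Lambda_k\mathrm d\nu_k\int H\mathrm d\nu_k$.

(ii) Under $\mathbb P^k$, the ratio $\Lambda_k(a)/\Lambda_k(a_k)$ is the stochastic exponential of a continuous martingale with bracket at most $4K^2\Delta_k$. Given $\mathcal H_k$, it has mean one, second moment at most $e^{4K^2\Delta_k}$, and bounded fourth moment. By the exponential martingale inequality, it lies outside $[1-\eta,1+\eta]$ with probability at most $C_\eta e^{-c_\eta/\Delta_k}$. The Cauchy–Schwarz inequality gives the claims for this ratio, and hence for $w'_k$. Jensen's inequality gives them for $w_k$. ■

Fix two candidates $i,j$, with processes $M^i,M^j$ as in (1). Put

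$$Y_t=(J_i-J_j)(t,X_t),\qquad f_t(a)=(q_i-q_j)(t,X_t,a),$$

and define the pseudometric

$$\operatorname{Err}(i,j)=\Big\|\sum_k\int_{t_k}^{t_{k+1}}\!\!\int|f_t(a)|\,\nu_k(\mathrm da)\mathrm dt\Big\|_{L^2(\mathbb P^\circ)}.$$

For a test process $\xi$, write $\tau_k(\xi)=\mathbb E^k\int_{t_k}^{t_{k+1}}\xi_t\,\mathrm d(M^i_t-M^j_t)$.

The next result provides one test process that separates the two candidates in every environment.

**Proposition 2** *There is $\Delta_*>0$, depending only on $(B,K,\kappa)$, such that the following holds for $\Delta\le\Delta_*$. There is a test process $\xi^{ij}=-\xi^{ji}$, built only from the two candidates, $\pi^b$, $(B,K,\kappa)$ and the observations, and there is a number $d_{ij}\ge0$, such that*

$$\sum_k\tau_k(\xi^{ij})\ge c\,d_{ij}^2-Ce^{-c/\Delta},\qquad\sum_k\mathbb E^k\int_{t_k}^{t_{k+1}}(\xi^{ij}_t)^2\mathrm dt\le Cd_{ij}^2, \tag{4}$$

*and $\operatorname{Err}(i,j)\le C(d_{ij}+e^{-1/\Delta})$.*

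**Proof** *Step 1: auxiliary processes.* Since $Y_1=0$ and the drift of $Y$ is bounded by $2B$, we have $|Y|\le2B$ almost surely. Let $\epsilon=e^{-1/\Delta}$, and let $\operatorname{sg}(x)$ be $x/\epsilon$ clipped to $[-1,1]$. On the $k$-th cell define

$$u_t(a)=\int\operatorname{sg}\big(f_t(a')-f_t(a)\big)\nu_k(\mathrm da'),\qquad\dot R_t=-\int u_t(a)f_t(a)\nu_k(\mathrm da),$$

and let $R_t=\int_0^t\dot R_s\mathrm ds$. Since $\operatorname{sg}$ is odd, $\int u_t\mathrm d\nu_k=0$ and

$$2\dot R_t=\iint\big(f_t(a')-f_t(a)\big)\operatorname{sg}\big(f_t(a')-f_t(a)\big)\nu_k(\mathrm da)\nu_k(\mathrm da')\in[0,4B].$$

The normalization gives $\int f_t\pi_{q_i}\mathrm da\ge0\ge\int f_t\pi_{q_j}\mathrm da$. For $\gamma>0$ this is the nonnegativity of relative entropy, and for $\gamma=0$ it is immediate. Hence $f_t$ has mean zero under some mixture of the two policies. Assumption 1-(ii) then yields $|f_t(a)|\le\kappa\int|f_t(a)-f_t(a')|\nu_k(\mathrm da')$, so

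$$\int|f_t|\,\mathrm d\nu_k\le\kappa(2\dot R_t+\epsilon). \tag{5}$$

On the $k$-th cell, abbreviate $u_t=u_t(a_k)$ and set

$$y_t=Y_t-Y_{t_k},\qquad D_t=R_t-R_{t_k},\qquad S_t=\int_{t_k}^tu_s\,\mathrm d(M^i_s-M^j_s).$$

Note that $\mathrm d(M^i-M^j)=\mathrm dY-f(a_k)\mathrm dt$. For a bounded $\mathcal F^0$-predictable process $H$, the stochastic Fubini theorem gives

$$\int\nu_k(\mathrm da)\int H_tu_t(a)\big(\mathrm dY_t-f_t(a)\mathrm dt\big)=\int H_t\,\mathrm dD_t.$$

Here and below, time integrals run over the cell. Lemma 1-(i) turns this into

$$\mathbb E^k\int H\,\mathrm dD=\mathbb E^k\Big[w_k\int H\,\mathrm dS\Big]. \tag{6}$$

We also need a pathwise Doob inequality, in the spirit of Acciaio et al. (2013). Let $Z$ be a continuous semimartingale started at zero, with running maximum $\overline Z$, running minimum $\underline Z$, and $Z^*=\sup|Z|$. The identity $\int\overline Z\mathrm dZ=\overline ZZ-\overline Z^2/2$ implies $\overline Z^2\le4Z^2-4\int\overline Z\mathrm dZ$. The same holds for $\underline Z$. Adding the two and expanding $Z^2$ gives

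$$(Z^*)^2\le8\langle Z\rangle+\int\Psi(Z)\mathrm dZ,\qquad\Psi(Z):=16Z-4\overline Z-4\underline Z,\qquad|\Psi(Z)|\le20Z^*. \tag{7}$$

*Step 2: estimates on one cell.* Set $A=2^{13}\kappa^2$ and $\eta=1/(256A)$. Choose $\chi=C\sqrt{\Delta_k}$ and $\omega=C\Delta_ke^{-c/\Delta}$ so that $\chi^2$ and $\omega^2$ dominate the two bounds of Lemma 1-(ii), and $\omega\ge\epsilon\Delta_k$. Expectations and $L^2$ norms in this step are under $\mathbb P^k$. Write

$$\alpha_k=\|Y_{t_k}\|,\quad\rho_k=\|R_{t_k}\|,\quad F=\int|f_t(a_k)|\mathrm dt,\quad E_k=\|y^*\|^2+\|S^*\|^2+\|D^*\|^2.$$

The numbers $\alpha_k,\rho_k$ are also the norms under $\mathbb P^\circ$. We define $\alpha_m=0$ and $\rho_m$ accordingly.

We have $1\le2w_k+2(|w_k-1|-\eta)_+$. For $H\in\{|Y_{t_k}|,y^*\}$, Lemma 1 and (5) therefore give

$$\mathbb E[HF]\le4\kappa\mathbb E[HD^*]+C\omega\|H\|. \tag{8}$$

For $H\in\{|Y_{t_k}|,R_{t_k}\}$, equation (6) gives

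$$\mathbb E[HD^*]\le\tau_k(Hu)+\chi\|H\|\|S^*\|. \tag{9}$$

Next take $H=D$ in (6). Integration by parts gives $|\int D\,\mathrm dS|\le2D^*S^*$, and $D^*\le2B$. Hence

$$\|D^*\|^2\le2\tau_k(Du)+4\eta\|D^*\|\|S^*\|+8B\omega\|S^*\|. \tag{10}$$

Since $\langle S\rangle\le\langle y\rangle$, applying (7) to $S$ and $y$ gives

$$\|S^*\|^2+\|y^*\|^2\le16\mathbb E\langle y\rangle+\tau_k\big(\Psi(S)u+\Psi(y)\big)+20\mathbb E[y^*F]. \tag{11}$$

Itô's lemma for $Y^2$ gives

$$\alpha_k^2+\mathbb E\langle y\rangle\le\mathbb EY_{t_{k+1}}^2-2\tau_k(Y)+2\mathbb E\big[(|Y_{t_k}|+y^*)F\big]. \tag{12}$$

Finally, because $\mathbb E[w'_k|\mathcal H_k]=1$ and $y^*\le4B$,

$$\mathbb EY^2_{t_{k+1}}-\alpha_{k+1}^2=\mathbb E\big[(1-w'_k)(2Y_{t_k}y_{t_{k+1}}+y_{t_{k+1}}^2)\big]\le2\chi\alpha_k\|y^*\|+\eta\|y^*\|^2+4B\omega\|y^*\|. \tag{13}$$

Add (12), (13), one sixteenth of (11), and $A$ times (10). Then apply (8) and (9). With

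$$\zeta=-2Y+\tfrac1{16}\big(\Psi(S)u+\Psi(y)\big)+8\kappa|Y_{t_k}|u+2ADu,$$

the result is

$$\begin{aligned}\alpha_k^2+\tfrac1{16}\big(\|S^*\|^2+\|y^*\|^2\big)+A\|D^*\|^2\le{}&\alpha_{k+1}^2+\tau_k(\zeta)+16\kappa\|y^*\|\|D^*\|+4A\eta\|D^*\|\|S^*\|\\&+\eta\|y^*\|^2+C(\chi\alpha_k+\omega)\sqrt{E_k}+C\omega\alpha_k.\end{aligned}$$

Our choices give $16\kappa\|y^*\|\|D^*\|\le\|y^*\|^2/64+A\|D^*\|^2/2$, together with $4A\eta=1/64$ and $\eta\le1/64$. After the three explicit quadratic terms are absorbed, at least $E_k/32$ remains on the left. Young's inequality for the other terms yields a constant $\lambda$ such that

$$(1-\lambda\Delta_k)\alpha_k^2+\Delta_k\alpha_k^2+\frac{E_k}{64}\le\alpha_{k+1}^2+\tau_k(\zeta)+C\Delta_ke^{-c/\Delta}. \tag{14}$$

Similarly, $\rho_{k+1}^2-\rho_k^2=\mathbb E[w'_k(2R_{t_k}D^*+(D^*)^2)]$. By (9) and Lemma 1, this is at most

$$2\tau_k(R_{t_k}u)+2\chi\rho_k(\|S^*\|+\|D^*\|)+2\|D^*\|^2+2B\omega\|D^*\|.$$

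Hence, for a constant $C_1$,

$$\rho_{k+1}^2-\rho_k^2\le2\tau_k(R_{t_k}u)+\tfrac12\Delta_k\rho_k^2+C_1E_k+C\Delta_ke^{-c/\Delta}. \tag{15}$$

*Step 3: summation.* Let $\Delta_*=1/(2\lambda)$ and $g_k=\prod_{l\le k}(1-\lambda\Delta_l)^{-1}\in[1,e^{2\lambda}]$. Multiply (14) by $g_k$ and sum over $k$. The terms in $\alpha$ telescope, and $\alpha_m=0$, so

$$\sum_k\big(\Delta_k\alpha_k^2+E_k/64\big)\le\sum_kg_k\tau_k(\zeta)+Ce^{-c/\Delta}.$$

Summing (15) and using $\rho_k\le\rho_m$ gives

$$\rho_m^2/2\le2\sum_k\tau_k(R_{t_k}u)+C_1\sum_kE_k+Ce^{-c/\Delta}.$$

Add $1/(128C_1)$ times the second inequality to the first. This proves the first part of (4), with

$$\xi^{ij}=g_k\zeta+\frac{R_{t_k}u}{64C_1}\quad\text{on the }k\text{-th cell},\qquad d_{ij}^2=\rho_m^2+\sum_k(\Delta_k\alpha_k^2+E_k).$$

The second part follows from $|\xi^{ij}|\le C(|Y_{t_k}|+y^*+S^*+D^*+R_{t_k})$. The bound on $\operatorname{Err}$ follows from (5).

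Exchanging $i$ and $j$ changes the signs of $Y,y,u$ and leaves $S,D,R$ unchanged, so $\xi^{ji}=-\xi^{ij}$. All the integrands have one-sided limits, and we use their left-continuous versions. By Karandikar (1995), the integrals are then measurable functionals of the observed path that do not depend on the environment. ■

We now turn these tests into a learner. Given a finite class $\mathcal C$ and $\delta\in(0,1/2)$, compute in each episode

$$T_{ij}=\int_0^1\xi^{ij}_t\,\mathrm d(M^i_t+M^j_t). \tag{16}$$

Let $L$ be the least odd integer above $8\log(|\mathcal C|/\delta)$. Form $L$ blocks of $\lfloor n/L\rfloor$ episodes, and let $\widehat T_{ij}$ be the median of the block means. Select

$$\hat\imath\in\arg\min_{i\in\mathcal C}\max_{j\in\mathcal C}\widehat T_{ij},\qquad\hat\pi=\pi_{q_{\hat\imath}}. \tag{17}$$

Selection rules of this form appear in Baraud et al. (2017) and Lugosi and Mendelson (2020).

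The first theorem concerns a fixed grid and allows the class to be misspecified.

**Theorem 3** *Let Assumption 1 hold, and let $n$ independent episodes be observed on any grid of mesh $\Delta$. Put*

$$\varepsilon_{\mathcal C}^2=\min_{j\in\mathcal C}\mathbb E\int_0^1(\mathcal L^{a_t}J_j+r-q_j)^2(t,X_t,a_t)\,\mathrm dt,$$

*which is zero if $(J^*,q^*)\in\mathcal C$. With probability at least $1-\delta$,*

$$\operatorname{Reg}(\hat\pi)+\operatorname{Err}(\hat\imath,*)\le C\left(\varepsilon_{\mathcal C}+\sqrt{\frac{\log(|\mathcal C|/\delta)}n}+e^{-c/\Delta}\right).$$

**Proof** The left side is at most $4B$ for every candidate. If $L>n$ or $\Delta>\Delta_*$, any selection therefore satisfies the bound. Otherwise use Design I, and let $j$ attain $\varepsilon_{\mathcal C}$.

Write $M^i+M^j=(M^i-M^j)+2M^j$. The drift of $M^j$ is the residual in the definition of $\varepsilon_{\mathcal C}$, and $M^i+M^j$ has bounded drift and volatility. Thus (4) gives

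$$\mathbb ET_{ij}\ge cd_{ij}^2-Cd_{ij}\varepsilon_{\mathcal C}-Ce^{-c/\Delta},\qquad\mathbb ET_{ij}^2\le Cd_{ij}^2.$$

By Chebyshev's inequality, each block mean is within $Cd_{ij}\sqrt{L/n}$ of $\mathbb ET_{ij}$ with probability at least $3/4$. By Hoeffding's inequality, the median is within that distance with probability at least $1-e^{-L/8}$. So, with probability at least $1-\delta$,

$$\widehat T_{ij}\ge cd_{ij}^2-Cx^2\quad\text{for all }i,\qquad x^2:=\varepsilon_{\mathcal C}^2+L/n+e^{-c/\Delta}.$$

Antisymmetry gives $\max_i\widehat T_{ji}\le Cx^2$. By (17), $\widehat T_{\hat\imath j}\le Cx^2$, and hence $d_{\hat\imath j}\le Cx$.

Since $M^*$ is a martingale, (4) for the pair $(j,*)$ gives $cd_{j*}^2\le Cd_{j*}\varepsilon_{\mathcal C}+Ce^{-c/\Delta}$. Hence $d_{j*}\le Cx$, and the triangle inequality yields $\operatorname{Err}(\hat\imath,*)\le Cx$.

Finally, (3) reads $\operatorname{Reg}(\hat\pi)=\mathbb E^{\hat\pi}\iint(q_{\hat\imath}-q^*)\hat\pi\,\mathrm da\,\mathrm dt$. The density of $\mathbb P^{\hat\pi}$ with respect to $\mathbb P^\circ$ has $L^2$ norm at most $e^{2K^2}$. By Assumption 1-(ii), $\operatorname{Reg}(\hat\pi)\le\kappa e^{2K^2}\operatorname{Err}(\hat\imath,*)$. ■

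The next theorem shows that the grid points need not be used in the same episode.

**Theorem 4** *Let Assumption 1 hold, with $(J^*,q^*)\in\mathcal C$ and $n\ge2$. Let $m=\lceil C_2\log n\rceil$ for a large enough constant $C_2$. In each episode, draw $k$ uniformly from $\{0,\dots,m-1\}$ and use the grid $\{0,k/m,1\}$. There is a learner such that, with probability at least $1-\delta$,*

$$\operatorname{Reg}(\hat\pi)\le C\sqrt{\frac{\log n\,\log(|\mathcal C|/\delta)}n}.$$

**Proof** Use Design II with $t_k=k/m$. Replace (16) by

$$T_{ij}=m\int_{t_k}^{t_{k+1}}\xi^{ij}_t\,\mathrm d(M^i_t+M^j_t),$$

where $k$ is the index drawn in the episode. For $j=*$, Proposition 2 gives

$$\mathbb ET_{i*}=\sum_k\tau_k(\xi^{i*})\ge cd_{i*}^2-Ce^{-cm},\qquad\mathbb ET_{i*}^2\le Cmd_{i*}^2.$$

The proof of Theorem 3 now applies with $x^2=mL/n+e^{-cm}$. Choose $C_2$ so that $e^{-cm}\le1/n$ and $1/m\le\Delta_*$. ■

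## 3 A Lower Bound for Every Fixed Time Grid

The notation of Section 2 is not used here. Let $\mathcal A=\{-1,1\}$ carry the uniform measure, and put

$$\delta=\Delta/4,\qquad\eta=2^{-14}\delta,\qquad\ell(A)=15+16\log(1+\eta A^+),\qquad p=e^{-4100/\delta}.$$

In this section, $C$ denotes an absolute constant, and $c>0$ may depend on $\gamma$.

The following lemma produces the confounder. On an event of probability $p$, a weak Gaussian trace of the action is converted into a *type*. The type alone then reproduces a Brownian motion with drift $a$ on a domain that widens without bound.

**Lemma 5** *There are a standard Borel space of types $\vartheta$, probability measures $P_\pm$ on it, and positive solutions $\Lambda_\vartheta$ of $\partial_A\Lambda+\frac12\partial_G^2\Lambda=0$ on $\{|G|<\ell(A)\}$ with $\Lambda_\vartheta(0,0)=1$, such that:*

*(i) $\int\Lambda_\vartheta(A,G)P_a(\mathrm d\vartheta)=e^{aG-A/2}$ for $a=\pm1$;*

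*(ii) $|\partial_G\log\Lambda_\vartheta(A,G)|\le C$ whenever $|G|\le\ell(A)-2$;*

*(iii) for some Borel map $\Theta$ and both values of $a$, if $x\sim N(a\delta,\delta)$ and $\omega$ is an independent uniform variable, then $\Theta(x,\omega)$ equals a symbol "off" with probability $1-p$ and otherwise has law $P_a$.*

**Proof** (i) Start a standard Brownian motion at position $G$ at time $A\in\mathbb R$. Let $\tau$ be the time at which it leaves the domain, and let $G_\tau$ be its position then. For $\vartheta=(\chi,T)\in\{\pm1\}\times\mathbb R$, define

$$H_\vartheta(A,G)=\mathbb E_{A,G}\big[e^{-3\tau/2};\ \tau>T,\ \operatorname{sign}G_\tau=\chi\big],\qquad\Lambda_\vartheta=H_\vartheta/H_\vartheta(0,0),$$

$$P_a(\chi,\mathrm dT)=\big(1+a\chi\ell'(T)\big)e^{a\chi\ell(T)+T}H_{\chi,T}(0,0)\,\mathrm dT.$$

Each $H_\vartheta$ is a positive solution, and $P_a$ is a positive measure because $0\le\ell'\le16\eta$. Integrating over $T<\tau$ shows that the left side of (i) equals $\mathbb E_{A,G}e^{aG_\tau-\tau/2}$. This is $e^{aG-A/2}$, since a Brownian motion with drift $a$ leaves the domain almost surely. Evaluating at $(0,0)$ shows that $P_a$ has mass one.

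(ii) The cylinder $[A-2,A+2]\times[G-\frac32,G+\frac32]$ lies in the domain. The interior gradient estimate and Harnack's inequality for the heat equation give

$$|\partial_GH_\vartheta(A,G)|\le C\sup_{[A,A+1]\times[G-1,G+1]}H_\vartheta\le CH_\vartheta(A-1,G).$$

It remains to show $H_\vartheta(A-1,G)\le CH_\vartheta(A,G)$. Run the same Brownian path from both starting times. Since $\ell$ is nondecreasing, the copy started at $A-1$ exits first. The other copy is then within distance one of its own boundary on the same side. With probability bounded below, it exits on that side within one more unit of time. Its absolute exit time then exceeds that of the first copy by an amount in $[1,2]$. This preserves $\{\tau>T\}$ and reduces $e^{-3\tau/2}$ by a factor of at most $e^3$.

(iii) The integration in (i) also shows that $P_a(T>t)$ is at most the probability that a Brownian motion with drift $a$ is still in the domain at time $t\ge0$. By the exponential Markov inequality,

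$$P_a(T>t)\le\mathbb P\big(t+W_t<\ell(t)\big)\le e^{\ell(t)-t/2}\le e^{15-t/4}. \tag{18}$$

Moreover, $|\log(\mathrm dP_+/\mathrm dP_-)|\le\log3+2\ell(T)\le32+32\sqrt{\eta T^+}$. If this exceeds some $z\ge64$, then $T>4z^2/\delta$. Consequently, for every $z\ge0$,

$$P_a\big(\mathrm dP_a/\mathrm dP_{-a}>e^z\big)\le e^{(4096-z^2)/\delta}.$$

Let $Q_a$ be the law required in (iii), and let $N_a=N(a\delta,\delta)$. Then $\mathrm dN_a/\mathrm dN_{-a}=e^{2ax}$. A standard normal variable exceeds $t\ge0$ with probability at least $e^{-t^2}/4$. Hence, for $z\ge0$,

$$\int(\mathrm dN_a-e^z\mathrm dN_{-a})^+\ge\tfrac12N_a(2ax\ge z+1)\ge\tfrac18e^{-(z^2+1)/\delta}\ge pe^{(4096-z^2)/\delta}\ge\int(\mathrm dQ_a-e^z\mathrm dQ_{-a})^+.$$

The identity $\int(\mathrm dP-k\,\mathrm dQ)^+=1-k+k\int(\mathrm dQ-k^{-1}\mathrm dP)^+$ extends the comparison of the two outer terms to $z<0$. Blackwell's (1953) theorem for dichotomies states that this comparison, for all real $z$, is equivalent to the existence of a single Markov kernel that maps $N_a$ to $Q_a$ for both $a$. Let $\Theta$ realize that kernel. ■

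The last theorem shows that the exponential term in Theorem 3 is necessary.

**Theorem 6** *There is an absolute constant $B$ with the following property. For every $\gamma\in[0,1]$, every grid $\mathscr G$ of mesh $\Delta$ and every $n$, there are a state dimension and a class $\mathcal C$ of two candidates such that every learner using $n$ episodes on $\mathscr G$ has*

$$\mathbb P\big(\operatorname{Reg}(\hat\pi)\ge ce^{-C/\Delta}\big)\ge\tfrac13$$

*in some environment with $(J^*,q^*)\in\mathcal C$. The environment satisfies (2) with $K=2$, and Assumption 1 with $\kappa=2$ for the uniform behavior policy. The learner may choose each grid action from all earlier observations, and may output any feedback policy.*

**Proof** The state is frozen and the running reward is zero outside a longest cell. To simplify notation, we take that cell to be $[0,4\delta]$.

*Step 1: an explicit function.* For $u\ge0$ and $L\in\mathbb R$, define

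$$\lambda(u)=(1+\eta u)^{-2},\qquad m(u)=\exp\Big(-\frac1{128}\int_u^\infty\lambda\Big),\qquad w(u,L)=m(u)\big[1-\lambda(u)\big(\cosh(L/8)-1\big)\big].$$

Then $w\le m\le1$, $m(0)=e^{-128/\delta}$ and $m'=m\lambda/128$. Also, $w\ge0$ implies $|L|\le\ell(u)-3$. Differentiation gives

$$w_u+\tfrac12w_{LL}=-(m-w)\Big(\frac{1+\lambda}{128}+\frac{\lambda'}\lambda\Big),\qquad m-w=-8\tanh(L/16)\,w_L,\qquad|w_L|\le\frac{m-w+m\lambda}8. \tag{19}$$

*Step 2: the environments.* Let $U>2$ and the integers $d,M$ be large; they are chosen in Step 4. An environment is indexed by a sign $s\in\{\pm1\}$ and a table $(j(z),\omega(z))_{z\le M}$ with entries in $\{1,\dots,d\}\times[0,1]$. The state is

$$X=(z,x_1,\dots,x_d,u,\Phi,L,I,y_+,y_-).$$

The label $z$ is uniform on $\{1,\dots,M\}$ and never changes. Initially $\Phi=\delta$, and the remaining coordinates are zero. Coordinates are frozen except as follows.

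On $[0,\delta]$, the $x_i$ are driven by independent Brownian motions, and only $x_{j(z)}$ has a drift, equal to $a$. After time $\delta$, the type $\vartheta=\Theta(x_{j(z)},\omega(z))$ is a function of the state. If it is "off", nothing moves again. Otherwise the system is *active* and evolves by

$$\begin{aligned}\mathrm dL&=(\mu^2g+a)\mathrm dt+\mu\,\mathrm dW^1,&\mathrm du&=\mu^2\mathrm dt,\\\mathrm dI&=s(a-g)\mathrm dt+\mathrm dW^2,&\mathrm d\Phi&=-\tfrac1{32}\Phi(m-w)\,\mathrm du,\end{aligned} \tag{20}$$

where

$$\mu^{-2}=\tfrac1{32}\Phi(m-w)+\delta m'(u),\qquad g=\partial_G\log\Lambda_\vartheta(u+t-\delta,\ L-sI).$$

The active phase ends when $w=0$, $|I|=1$ or $u=U$. Since $\mathrm dt=-\mathrm d\Phi+\delta\,\mathrm dm$, it ends before time $3\delta$.

During this phase $\mu$ is smooth and bounded, and $\mu\ge1$. Also $|L-sI|\le\ell(u)-2$, so $|g|\le C$ by Lemma 5-(ii). Girsanov's theorem therefore gives a weak solution. The action enters (20) through $\theta=a(1/\mu,s)$, so $K=2$ is admissible.

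To define $y_\pm$, put

$$Y=\Phi\,\psi(t,I)\,w(u,L),\qquad\psi(t,I)=e^{\pi^2(t-1)/2}\sin(\pi I),\qquad v=(1+\mu^2)Y_L,$$

where subscripts $L$ and $I$ denote partial derivatives. We have $\psi_t+\frac12\psi_{II}=0$. By (19) and Itô's lemma, during the active phase,

$$\mathrm dY=Y_L\mathrm dL+Y_I\mathrm dI+\iota v\,\mathrm dt,\qquad\iota=\frac{8\mu^2\tanh(L/16)}{1+\mu^2}\Big(\frac{1+\lambda}{128}+\frac{\lambda'}\lambda+\frac w{32}\Big).$$

Here $|\iota|\le1/2$, $|Y|\le\delta$ and $|Y_I|\le1$. Since $\mu^{-2}\ge\Phi(m-w+m\lambda)/128$, we also have $\mu^2|Y_L|\le16$ and $|v|\le32$. For both signs $s'$ and in every environment, let

$$\mathrm dy_{s'}=\alpha_{s'}\big(\mu^{-2}\mathrm dL+s'\mathrm dI\big)+\tfrac12s'\iota v\,\mathrm dt,\qquad\alpha_{s'}=\tfrac12\big(Y_I+s'\mu^2Y_L\big),$$

during the active phase. Then $y_+-y_-=Y$, and both coordinates have drift and volatility bounded by an absolute constant. In an environment of sign $s$, the term $g$ cancels from the drift of $y_s$, which equals

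$$b_s(a)=a\alpha_s(1+\mu^{-2})+\tfrac12s\iota v.$$

Note that $b_+(a)-b_-(a)=v(a+\iota)=:f(a)$.

*Step 3: the candidates.* When $v\ne0$, the numbers $f(\pm1)$ have opposite signs, and their moduli lie between $|v|/2$ and $3|v|/2$. We choose normalized $q_\pm$ with $q_+-q_-=f$.

If $\gamma=0$, take $q_s=\min(sf,0)$. If $\gamma>0$, let $p_-$ be the probability vector with $\sum_ap_-(a)e^{f(a)/\gamma}=1$, extended continuously to $v=0$ by $p_-(a)=(1-a\iota)/2$. Put $p_+=p_-e^{f/\gamma}$ and $q_s=\gamma\log(2p_s)$. The mean value theorem gives $p_-(a)\ge\frac14e^{-2|v|/\gamma}$, so $|q_s|\le C$.

During the active phase, let the running reward be $r=q_+-b_+=q_--b_-$. Outside it, let $q_\pm=0$. Along paths the active phase is the set $\{0<u<U,\ w>0,\ |I|<1\}$, so $q_\pm$ do not depend on the table. They are continuous along paths except at the two ends of this phase.

Take a smooth function $\zeta$ with values in $[0,1]$ and $|\zeta'|\le2/\delta$, equal to one up to time $3\delta$ and to zero from time $4\delta$. Set

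$$h=\tfrac12(y_++y_-),\qquad J_s=h+\tfrac12s\zeta(t)(y_+-y_-).$$

Outside the active phase, let $r=-\frac12s\zeta'(t)(y_+-y_-)$ in an environment of sign $s$. Then $\mathcal L^aJ_s+r=q_s$ in every such environment. Thus Assumption 1 holds for $\mathcal C=\{(J_+,q_+),(J_-,q_-)\}$ with an absolute constant $B$.

*Step 4: the data do not reveal $s$.* Draw the table entries independently and uniformly. Consider an episode with a new label, in which the action $a$ is held on the cell. By Lemma 5-(iii), the system becomes active with probability $p$, and the type then has law $P_a$.

Take as reference the law of (20) with the drifts of $L$ and $I$ removed. Put $G=L-sI$ and $O=\int(\mu^{-2}\mathrm dL+s\,\mathrm dI)$. Then $\langle G,O\rangle=0$ and $\langle G\rangle=u+t-\delta$ during the active phase. Given the type, the density of (20) is therefore

$$\mathcal E\Big(\int g\,\mathrm dG+aO\Big)=\Lambda_\vartheta(\langle G\rangle,G)\,\mathcal E(aO).$$

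By Lemma 5-(i), its average over the type is

$$\mathcal E(aG)\,\mathcal E(aO)=\mathcal E\Big(a\int(1+\mu^{-2})\mathrm dL\Big). \tag{21}$$

This does not depend on $s$. Hence the path $V$ of $(u,\Phi,L,I,y_+,y_-)$ has the same law under both signs.

The rewards are the same function of $V$ and the actions under both signs, unless $Y\ne0$ at the end of the active phase. That requires $u$ to reach $U$. Under (21), $aL$ dominates a Brownian motion with unit drift in the clock $u$. As in (18), this event has probability at most $e^{15-U/4}$.

It remains to consider the coordinates $x_i$. The pair $(x_{j(z)},V)$ has a density $\Gamma$ with respect to the product of Wiener measure and the law of $V$. For almost every $V$, the Wiener mean of $\Gamma(\cdot,V)$ is one. Since $j(z)$ is uniform, $(x_1,\dots,x_d,V)$ has density $d^{-1}\sum_i\Gamma(x_i,V)$ with respect to the corresponding product law. By the law of large numbers, this density tends to one in $L^1$ as $d\to\infty$.

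Some label is repeated with probability at most $n^2/M$. Now couple the experiments for the two signs episode by episode, using the same actions for as long as the observations agree. Choose $U$, then $d$, then $M$ large. The two laws of the entire data set, including the learner's randomization, are then within $1/10$ in total variation.

*Step 5: no policy is good for both signs.* Let $\rho_s$ be the inner integral in (3) with $q^*=q_s$. For any action distribution at an active state,

$$\rho_++\rho_-\ge cv^2. \tag{22}$$

For $\gamma=0$, the sum is at least $\min_a|f(a)|\ge|v|/2$. For $\gamma>0$, relative entropy dominates squared Hellinger distance, so the sum is at least

$$\frac\gamma2\sum_a\big(\sqrt{p_+(a)}-\sqrt{p_-(a)}\big)^2\ge\frac\gamma2\big(1-e^{-|v|/(4\gamma)}\big)^2.$$

Both bounds imply (22), because $|v|\le32$.

Let $R_s(\pi,z)$ be the regret of $\pi$ given the label $z$, averaged over the table entry of $z$. We claim that, for every $\pi$ and $z$,

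$$R_+(\pi,z)+R_-(\pi,z)\ge\varepsilon_0:=ce^{-C/\delta}. \tag{23}$$

Stop the path when $u=2$. Let $\mathbb Q$ be the joint law of the table entry and the stopped path, with the drifts of $x$, $L$ and $I$ removed. It depends on neither $s$ nor $\pi$. The Girsanov kernel that restores the exploratory drifts has squared integral at most $\delta+C\int\mu^2\mathrm dt\le C$. By the Cauchy–Schwarz inequality, every event $E$ of the stopped path satisfies

$$\mathbb P_s^\pi(E)\ge c\,\mathbb Q(E)^2. \tag{24}$$

The same inequality shows that the system becomes active with $\mathbb Q$-probability at least $e^{-\delta}p^2$.

Given activation, under $\mathbb Q$ the process $L$ is a Brownian motion in the clock $u$, and $I$ is an independent Brownian motion in the clock $t$. We regard both as continued past the stopping time. With probability bounded below, $|L|\le2$ for $u\le2$ and $L\ge1$ for $1\le u\le2$. On this event $w>0$, $\Phi\asymp\delta$ and $\mu^{-2}\asymp\delta m(0)$ for $u\le2$. So $u$ stays in $[1,2]$ for a time at least $\tau_0=c\delta m(0)$. During that time, $|v|\ge c|I|$ provided $|I|\le1/2$.

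Now condition on $L$. The event that $|I|\le1/2$ up to time one has probability at least some absolute $c_1>0$. Over any given interval of length $\tau_0$, the integral of $I^2$ is at least $\tau_0^2$ times a variable distributed as $\min_x\int_0^1(x+W_t)^2\mathrm dt$. That variable is positive, so it exceeds a small constant with probability at least $1-c_1/2$.

We conclude that $\int v^2\mathrm dt\ge c\tau_0^2$ over the stopped active phase, with $\mathbb Q$-probability at least $cp^2$. By (22), there is a sign $s$ for which $\int\rho_s\mathrm dt\ge c\tau_0^2$ with $\mathbb Q$-probability at least $cp^2$. Then (24) gives $R_s(\pi,z)\ge cp^4\tau_0^2$, which proves (23).

*Step 6: conclusion.* Let $Z_s=M^{-1}\sum_zR_s(\hat\pi,z)$, where the sum runs over the labels absent from the data. For $M\ge2n$, (23) gives $Z_++Z_-\ge\varepsilon_0/2$. By Step 4, there is a sign $s$ under which $Z_s\ge\varepsilon_0/4$ with probability at least $9/20$.

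Given the data, the table entries of the absent labels are still independent and uniform. Their contributions to the regret are independent and bounded by $C/M$, and their conditional means sum to $Z_s$. For large $M$, Chebyshev's inequality gives $\operatorname{Reg}(\hat\pi)\ge\varepsilon_0/8$ with probability at least $2/5$. This probability is an average over tables, so some table attains it. ■

For $\gamma=0$, the term $n^{-1/2}$ in Theorem 3 is also necessary. Take $\mathrm dX=s\varepsilon a\,\mathrm dt+\mathrm dW$ with $X_0=0$, $r=0$, $h(x)=x$ and $\varepsilon=1/(4\sqrt n)$. Then $J_s=x+\varepsilon(1-t)$ and $q_s=\varepsilon(sa-1)$. By Pinsker's inequality, the two data laws are within $1/4$ in total variation, and the two regrets of any policy sum to at least $\varepsilon$. Thus, for $\gamma=0$, two candidates and confidence $3/4$, the dimension-free minimax regret on a fixed grid lies between

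$$c\big(n^{-1/2}+e^{-C/\Delta}\big)\qquad\text{and}\qquad C\big(n^{-1/2}+e^{-c/\Delta}\big).$$

Finally, we record the limits of these results. The constants in the two exponents do not match. The upper bounds exclude controlled volatility, their constants grow exponentially in $K$ and $\kappa$, and the rule (17) compares all pairs of candidates. Regret is measured in the exploratory problem, so the cost of later executing $\hat\pi$ on a grid (Jia et al., 2025) is separate. The environments in Theorem 6 have degenerate noise, Borel coefficients and a dimension that depends on $n$. That theorem is therefore consistent with the erratum, which identifies $(J^*,q^*)$ within one environment. It shows that on a fixed grid this identification cannot be made uniform over environments.
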